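# On How Much Regularization Can Accelerate the Alternating Least Squares Algorithm for Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much faster the regularized alternating least squares (RALS) algorithm can be than the standard one (ALS) near a minimizer. Let $d\ge3$ be the order of the tensor, $m$ the rank of the Hessian, and $\tau>0$ the regularization parameter relative to the size of the least squares subproblems. In the regime of slow convergence, the largest possible ratio between the numbers of ALS and RALS sweeps that reduce the error by a factor $\varepsilon$ has the exact order
$$\min\{m,\log(1/\varepsilon)\}^{\gamma},\qquad \gamma=\frac2\pi\arctan\frac{\cot(\pi/d)}{1+2\tau}.$$
The upper bound holds for every tensor and every number of components, and it is attained at unique best rank-one approximations. For third-order tensors the gain is therefore unbounded, but it never exceeds a constant times $(\log(1/\varepsilon))^{1/3}$, and the exponent $1/3$ cannot be lowered.

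**Key words.** alternating least squares, proximal regularization, tensor approximation, Phragmén–Lindelöf principle

**AMS subject classifications.** 15A69, 65F10, 47A12

## 1. Introduction

Given a tensor $\mathcal T\in\mathbb R^{I_1\times\cdots\times I_d}$ with $d\ge 3$ and a positive integer $r$, consider the problem
$$\text{minimize}\quad f(\mathbf A_1,\dots,\mathbf A_d)=\frac12\Big\|\mathcal T-\sum_{j=1}^r\mathbf a_{1,j}\circ\cdots\circ\mathbf a_{d,j}\Big\|_F^2,$$
where $\mathbf a_{i,j}$ is the $j$th column of $\mathbf A_i\in\mathbb R^{I_i\times r}$. The ALS algorithm [3, 5] minimizes $f$ over one factor matrix at a time. The RALS algorithm [8, 10] adds a proximal term with weight $\lambda$ to each subproblem. It was introduced to shorten swamps, the long stretches of slow convergence of ALS.

Wang, Navasca and Kindermann [15] computed the local iteration matrix of RALS for a static $\lambda$. In their experiments, RALS was slower than ALS in the absence of swamps, and it improved when $\lambda$ was decreased to zero. They asked why decreasing $\lambda$ helps, and how the convergence theory relates to swamps. A benefit from a diminishing parameter was also reported in [13]. These observations suggest a question about the iteration matrix itself: *near a minimizer, is a smaller $\lambda$ always better, and if not, how much can regularization gain?*

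The existing local theory does not settle this. Uschmajew [14] proved local linear convergence of ALS under a nondegeneracy condition, and Hu et al. [6] gave explicit rates for orthogonal and incoherent decompositions. When the subproblems have identity Hessians, linearized RALS is block successive over-relaxation (SOR) with parameter $1/(1+\lambda)<1$. For two blocks, Young's formula shows that such under-relaxation never improves the rate. Oseledets, Rakhuba and Uschmajew [11] extended the formula to low-rank matrix problems and noted that it remains only a heuristic for tensors. For more blocks, the standard estimates [1, 12] bound the convergence factor from above. A comparison of two methods also needs a bound from below, and this is delicate because the iteration matrix is not normal.

In this paper, we answer the question up to constant factors. Theorem 3.4 bounds the gain by $\min\{m,\log(1/\varepsilon)\}^\gamma$, and it bounds the gain in the asymptotic rate by $m^\gamma$. Theorem 4.4 shows that both bounds are attained for every $d\ge3$ and every $\tau>0$. We are not aware of earlier results of either kind, even for linear block SOR.

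The proofs build on two known ideas. First, the numerical range of a product of projections lies in a sector with vertex $1$; see [2] and the references there, and [7] for its exact shape. We need a version that records how the angle depends on $\lambda$. Second, the Phragmén–Lindelöf principle restricts the spectrum of a sectorial operator, with fractional integration as the borderline example [4]. We need a quantitative finite-dimensional form of this principle, and a proof that the borderline example loses its fast decay when the regularization is removed.

The paper is arranged as follows. Section 2 defines the local rates. Section 3 proves the upper bound, and Section 4 constructs tensors that attain it. Section 5 gives conclusions and remaining problems. Appendix A supplies a triangular matrix used in Section 4.

## 2. The RALS algorithm and its local convergence rate

Write $\mathbf x=(\mathbf A_1,\dots,\mathbf A_d)$ and let $\lambda\ge0$. One sweep $S_\lambda$ performs, for $i=1,\dots,d$ in turn, the update
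$$\mathbf A_i\leftarrow\arg\min_{\mathbf A}\ f(\mathbf A_1,\dots,\mathbf A_{i-1},\mathbf A,\mathbf A_{i+1},\dots,\mathbf A_d)+\frac\lambda2\|\mathbf A-\mathbf A_i\|_F^2 .$$
Thus $S_0$ is ALS.

Let $\mathbf x^*$ be a local minimizer of $f$. Split the Hessian at $\mathbf x^*$ as
$$H=D-L-U,\qquad U=L^T,$$
where $D$ is block diagonal and $L$ is strictly block lower triangular. Throughout, we assume that $D$ is positive definite, which means that the ALS subproblems at $\mathbf x^*$ have unique solutions. Then $S_\lambda$ is smooth near its fixed point $\mathbf x^*$. Differentiating the optimality conditions, as in [15, Appendix A], gives
$$G_\lambda:=S_\lambda'(\mathbf x^*)=I-M_\lambda^{-1}H,\qquad M_\lambda=\lambda I+D-L .$$

The matrix $H$ is positive semidefinite. It is always singular, because the columns of the factors can be rescaled without changing $f$. Since $G_\lambda$ fixes $\ker H$, we follow [11, 14] and work modulo this kernel. The complexified quotient space has dimension $m=\operatorname{rank}H$ and carries the inner product $\langle x,y\rangle_H=y^*Hx$. Unsubscripted norms are Euclidean or spectral.

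Let $\rho_\lambda$ be the spectral radius of $G_\lambda$ on the quotient. For $0<\varepsilon\le1/e$, put
$$N_\lambda(\varepsilon)=\min\{n:\|G_\lambda^n\|_H\le\varepsilon\},\qquad \ell=\log(1/\varepsilon)\ge1 .$$
For fixed $n$ and real $v\notin\ker H$, Taylor's formula gives
$$\lim_{h\to0}\frac{f(S_\lambda^n(\mathbf x^*+hv))-f(\mathbf x^*)}{f(\mathbf x^*+hv)-f(\mathbf x^*)}=\frac{\|G_\lambda^nv\|_H^2}{\|v\|_H^2}.$$
So $N_\lambda(\varepsilon)$ counts the sweeps that reduce the excess residual by $\varepsilon^2$ from every such direction, in the limit of nearby starting points. The ALS quantities $\rho_0$ and $N_0$ do not depend on the scaling of the columns of $\mathbf x^*$.

Let $\kappa_\lambda$ be the smallest positive eigenvalue of $(D+\lambda I)^{-1}H$. By the minimax principle,
$$\kappa_\lambda\le\kappa_\mu\quad(0\le\mu\le\lambda),\qquad \kappa_\lambda\le\frac{\kappa_0}{1+\lambda/\|D\|}. \tag{2.1}$$

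The following estimate is standard; compare [12]. It holds for any positive semidefinite block matrix with positive definite diagonal blocks.

**Proposition 2.1.** *For $\lambda\ge0$, we have $\|G_\lambda\|_H^2\le1-\kappa_\lambda/d^2$. Consequently,*
$$1-\rho_\lambda\ge\frac{\kappa_\lambda}{2d^2},\qquad N_\lambda(\varepsilon)\le\Big\lceil\frac{2d^2\ell}{\kappa_\lambda}\Big\rceil. \tag{2.2}$$

*Proof.* Put $W=D+\lambda I$ and $y=M_\lambda^{-1}Hx$. Then
$$\|x\|_H^2-\|G_\lambda x\|_H^2=y^*(M_\lambda+M_\lambda^T-H)y=y^*(D+2\lambda I)y\ge y^*Wy .$$
Every block of $W^{-1/2}M_\lambda W^{-1/2}$ has norm at most $1$, so this matrix has norm at most $d$. Hence
$$\kappa_\lambda\|x\|_H^2\le x^*HW^{-1}Hx=\|W^{-1/2}M_\lambda y\|^2\le d^2\,y^*Wy .\qquad\square$$

## 3. Upper bound on the acceleration

Fix $\tau\ge0$ and define
$$\alpha=\arctan\frac{\cot(\pi/d)}{1+2\tau},\qquad\gamma=\frac{2\alpha}\pi\in\Big(0,\,1-\frac2d\Big]. \tag{3.1}$$
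In this section we assume $\lambda\ge\tau\|D\|$. The choice $\tau=0$ is always allowed and gives $\gamma=1-2/d$.

We study the Cayley transform of $G_\lambda$,
$$Q=(I+G_\lambda)^{-1}(I-G_\lambda)=Y^{-1}H,\qquad Y=2M_\lambda-H=D+2\lambda I+U-L .$$
The matrix $Y$ is invertible because its symmetric part is positive definite. We regard $Q$ as an operator on the quotient, where it is invertible by Proposition 2.1. The first step is to show that its numerical range lies in the sector $|\arg z|\le\alpha$, up to a term of higher order.

**Proposition 3.1.** *If $\|x\|_H=1$ and $w=\langle Qx,x\rangle_H$, then $\operatorname{Re}w\ge0$ and*
$$|\operatorname{Im}w|\cos\alpha-\operatorname{Re}w\,\sin\alpha\le2\sqrt d\,\|Qx\|_H^{3/2}. \tag{3.2}$$
*Moreover, $\|Q^{-1}\|_H\ge1/\kappa_\lambda$.*

*Proof.* Let $y=Y^{-1}Hx$. Then $w=x^*Hy=y^*Y^Ty$, so
$$\operatorname{Re}w=y^*(D+2\lambda I)y\ge(1+2\tau)\,y^*Dy,\qquad|\operatorname{Im}w|=|y^*(U-L)y|. \tag{3.3}$$
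Let $v_i$ be the image under $H^{1/2}$ of the vector obtained from $y$ by keeping only block $i$. Then
$$y^*Dy=\sum_i\|v_i\|^2,\qquad\|y\|_H=\Big\|\sum_iv_i\Big\|,\qquad y^*(U-L)y=\sum_{i,j}\operatorname{sgn}(i-j)\,v_i^*v_j .$$

Write $\operatorname{sgn}(i-j)=c_{ij}+t_i-t_j$ with $t_i=(2i-d-1)/d$. The matrix $(c_{ij})$ is circulant. Its diagonal is zero, and $c_{ij}=1-2l/d$ when $i-j\equiv l\pmod d$ with $1\le l<d$. Its eigenvalues are $0$ and
$$\sum_{l=1}^{d-1}\Big(1-\frac{2l}d\Big)e^{2\pi\mathrm ipl/d}=\mathrm i\cot\frac{\pi p}d,\qquad p=1,\dots,d-1. \tag{3.4}$$
Its norm is therefore $\cot(\pi/d)$. Since $|t_i|\le1$, we obtain
$$|\operatorname{Im}w|\le\cot(\pi/d)\,y^*Dy+2\sqrt d\,(y^*Dy)^{1/2}\|y\|_H .$$
Now (3.2) follows from (3.3) and $y^*Dy\le\operatorname{Re}w\le\|Qx\|_H=\|y\|_H$.

For the last assertion, put $W=D+\lambda I$ and take $u\ne0$ with $Hu=\kappa_\lambda Wu$. Let $x$ represent $Q^{-1}u$. Then $y=Y^{-1}Hx=u+z$ with $z\in\ker H$, and $z^*Wu=0$. The identity in (3.3) does not require $\|x\|_H=1$, so
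$$\operatorname{Re}\langle u,Q^{-1}u\rangle_H\ge y^*Wy\ge u^*Wu=\|u\|_H^2/\kappa_\lambda.\qquad\square$$

Next, fast convergence yields a bound on the resolvent of $Q$ in a disc.

**Proposition 3.2.**

*(i) If $0<R\le(1-\rho_\lambda)/4$, then $\|(Q-z)^{-1}\|_H\le9^m/R$ for $|z|\le R$.*

*(ii) If $n\ge\ell$, $\|G_\lambda^n\|_H\le e^{-\ell}$ and $R=\ell/(8n)$, then $\|(Q-z)^{-1}\|_H\le e^{3\min\{m,\ell\}}/R$ for $|z|\le R$.*

*Proof.* (i) Every eigenvalue $\nu$ of $Q$ satisfies $|\nu|\ge(1-\rho_\lambda)/2\ge2R$. Since $\operatorname{Re}\langle Qx,x\rangle_H\ge0$, we have $\|(Q+R)^{-1}\|_H\le1/R$. Hence
$$Z=(Q-z)(Q+R)^{-1}=I-(R+z)(Q+R)^{-1}$$
has norm at most $3$. Its eigenvalues have modulus at least $(|\nu|-R)/(|\nu|+R)\ge1/3$. Therefore $\|Z^{-1}\|_H\le\|Z\|_H^{m-1}/|\det Z|\le9^m$, which proves (i).

(ii) We have $1-\rho_\lambda\ge1-e^{-\ell/n}\ge4R$, so (i) gives the bound $e^{3m}/R$. For the other bound, put $q=(1+z)/(1-z)$. Since $R\le1/8$, we have $|q|\le e^{3R}=e^{3\ell/(8n)}$. Group the terms of
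$$(Q-z)^{-1}=\frac{I+G_\lambda}{1-z}\sum_{j\ge0}(qG_\lambda)^j$$
into runs of length $n$, and use $\|G_\lambda\|_H\le1$. This gives
$$\|(Q-z)^{-1}\|_H\le\frac{16}7\cdot\frac{ne^{3\ell/8}}{1-e^{-5\ell/8}}\le5ne^{3\ell/8}=\frac{5\ell}{8R}\,e^{3\ell/8}\le\frac{e^\ell}R.\qquad\square$$

The sector condition turns these exponential bounds into a polynomial bound at the center of the disc.

**Proposition 3.3.** *Let $0<R\le1$ and $\Lambda\ge1$. Suppose that $Q-z$ is invertible and $\|(Q-z)^{-1}\|_H\le e^\Lambda/R$ for all $|z|\le R$. Then*
$$\|Q^{-1}\|_H\le C_1\Lambda^\gamma/R,$$
*where $C_1$ depends only on $d$ and $\tau$.*

*Proof.* Put
$$c_0=2\sqrt d,\qquad b=\frac{4c_0}{\sin(\alpha/2)},\qquad R'=\frac R{4b^2},\qquad\delta=R'\Lambda^{-\gamma}.$$
Then $b\sqrt{R'}\le1/2$, and $4c_0\sqrt\delta\le\frac12\sin(\alpha/2)<\frac12\sin\alpha$. On the closure of the sector $\Omega=\{\xi:|\arg\xi|<\alpha,\ 0<|\xi|<R'\}$, define
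$$z(\xi)=\xi+b\xi^{3/2}-\delta,\qquad F(\xi)=(Q-z(\xi))^{-1}.$$
We have $|z(\xi)|\le2|\xi|+\delta\le R$. So $F$ is analytic in $\Omega$, continuous on its closure, and bounded by $e^\Lambda/R$.

We claim that $\|F\|_H\le2/(\delta\sin\alpha)$ on the two straight sides of $\Omega$. Let $\xi=te^{\mathrm i\alpha}$; the other side is symmetric. Then
$$\operatorname{Im}\big(e^{-\mathrm i\alpha}z(\xi)\big)=4c_0t^{3/2}+\delta\sin\alpha .$$
Suppose that $\|(Q-z(\xi))x\|_H\le\frac12\delta\sin\alpha$ for a unit vector $x$. Then $\|Qx\|_H\le2t+2\delta$, and (3.2) gives
$$4c_0t^{3/2}+\tfrac12\delta\sin\alpha\le\operatorname{Im}\big(e^{-\mathrm i\alpha}\langle Qx,x\rangle_H\big)\le c_0(2t+2\delta)^{3/2}\le4c_0\big(t^{3/2}+\delta^{3/2}\big).$$
This contradicts $4c_0\sqrt\delta<\frac12\sin\alpha$ and proves the claim.

There is a point $\xi_0\in(0,\delta)$ with $z(\xi_0)=0$. The map $\xi\mapsto(\xi/R')^{1/\gamma}$ sends $\Omega$ onto the right half of the unit disc. Thus the harmonic measure of the circular arc of $\partial\Omega$, seen from $\xi_0$, is
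$$\frac4\pi\arctan\big((\xi_0/R')^{1/\gamma}\big)\le\frac4{\pi\Lambda}.$$
The function $\log\|F\|_H$ is subharmonic. On the arc it exceeds $\log(2/(\delta\sin\alpha))$ by at most $\Lambda$. Hence
$$\|Q^{-1}\|_H=\|F(\xi_0)\|_H\le\frac{2e^{4/\pi}}{\delta\sin\alpha}=\frac{8e^{4/\pi}b^2}{\sin\alpha}\cdot\frac{\Lambda^\gamma}R.\qquad\square$$

**Theorem 3.4.** *Let $d\ge3$ and $\tau\ge0$, and let $\gamma$ be given by (3.1). There is a constant $C=C(d,\tau)$ with the following property. For every tensor of order $d$, every $r$, every local minimizer with $D$ positive definite, every $\lambda\ge\tau\|D\|$ and every $\mu\in[0,\lambda]$:*

*(i) $1-\rho_\lambda\le Cm^\gamma\kappa_\lambda$ and $1-\rho_\lambda\le Cm^\gamma(1-\rho_\mu)$;*

*(ii) $N_\mu(\varepsilon)\le C\min\{m,\ell\}^\gamma\,\big(N_\lambda(\varepsilon)+\ell\big)$ for all $0<\varepsilon\le1/e$.*

*Proof.* Take $R=(1-\rho_\lambda)/4$ and $\Lambda=3m$. Propositions 3.1, 3.2(i) and 3.3 give
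$$\frac1{\kappa_\lambda}\le\frac{4C_1(3m)^\gamma}{1-\rho_\lambda}.$$
By (2.1) and (2.2), $\kappa_\lambda\le\kappa_\mu\le2d^2(1-\rho_\mu)$. This proves (i).

For (ii), let $n=\max\{N_\lambda(\varepsilon),\lceil\ell\rceil\}$. Then $n\le N_\lambda(\varepsilon)+\ell$ and $\|G_\lambda^n\|_H\le e^{-\ell}$. Propositions 3.1, 3.2(ii) and 3.3 give
$$\frac1{\kappa_\mu}\le\frac1{\kappa_\lambda}\le8C_1\big(3\min\{m,\ell\}\big)^\gamma\,\frac n\ell .$$
Inserting this into (2.2), with $\mu$ in place of $\lambda$, proves (ii). $\square$

We say that convergence is *slow* if $N_\lambda(\varepsilon)\ge\ell$, that is, if on average a sweep reduces the error by no more than the factor $e$. In that case the term $\ell$ in (ii) can be absorbed into the constant.

Taking $\tau=0$ in (i) and using (2.1) and (2.2), we also get
$$\frac{1-\rho_\lambda}{1-\rho_0}\le\frac{C(d)\,m^{1-2/d}}{1+\lambda/\|D\|}\qquad\text{for all }\lambda\ge0 . \tag{3.5}$$

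## 4. Tensors attaining the bound

Fix $\tau>0$, let $\alpha$ and $\gamma$ be as in (3.1), and put $\eta=\tau/(1+\tau)$. We first choose the slow dynamics, then build a Hessian that has these dynamics, and finally build a tensor that has this Hessian. The first step is proved in Appendix A.

**Proposition 4.1.** *There is $c_1=c_1(d,\tau)>0$ such that for every integer $k\ge1$ there is a real lower triangular matrix $V$, of some order $k'\le k$, with the following properties.*

*(i) Every diagonal entry of $V$ equals $k^{-\gamma}$.*

*(ii) $|\operatorname{Im}u^*Vu|<\tan\alpha\,\operatorname{Re}u^*Vu$ for all complex $u\ne0$.*

*(iii) $V-\eta V^T$ has an eigenvalue of modulus at least $c_1$.*

*(iv) $\|\exp(-tV^{-1})\|\le5^k\exp(-tk^\gamma/2)$ for $t\ge0$.*

Given such a $V$, define a positive definite matrix $B$ and a real skew-symmetric matrix $K$ by
$$B^{-1}=\frac{V+V^T}{2(1+2\tau)},\qquad K=\tfrac12B^{1/2}(V-V^T)B^{1/2}.$$
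By (ii), $\|K\|<(1+2\tau)\tan\alpha=\cot(\pi/d)$. For $\mu\ge0$, put
$$V_\mu=B^{-1/2}\big((1+2\mu)I+K\big)B^{-1/2}.$$
Then
$$V_\tau=V,\qquad V_0=\frac{1+\tau}{1+2\tau}\,(V-\eta V^T). \tag{4.1}$$

**Proposition 4.2.** *For small $s>0$ there are positive definite matrices $\hat H_s$, consisting of $d\times d$ blocks of order $k'$ with identity diagonal blocks, that have the following property. Fix $\mu\ge0$, and let $\hat G_s$ be the iteration matrix of Section 2 for $\hat H_s$ with parameter $\mu$. Then, as $s\to0$,*
$$1-\rho(\hat G_s)=2s\min\{\operatorname{Re}(1/\nu):\nu\in\operatorname{spec}V_\mu\}+o(s), \tag{4.2}$$
$$\limsup_{s\to0}\big\|\hat G_s^{\lceil t/s\rceil}\big\|_{\hat H_s}\le\|\exp(-2tV_\mu^{-1})\|\qquad(t>0). \tag{4.3}$$

*Proof.* Put $\theta=\|K\|\tan(\pi/d)<1$ and $\phi_{ij}=2\pi(i-j)/d$. Let $\hat H_0$ be the symmetric matrix with blocks
$$(\hat H_0)_{ij}=\theta\cos\phi_{ij}\,I+\tan\frac\pi d\,\sin\phi_{ij}\,K+(1-\theta)\frac{d\,\delta_{ij}-1}{d-1}\,I .$$
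Its diagonal blocks are identities.

Diagonalize $K$ unitarily. For an eigenvalue $\mathrm i\omega$ of $K$, the first two terms become
$$\tfrac12\big(\theta+\omega\tan\tfrac\pi d\big)e^{\mathrm i\phi_{ij}}+\tfrac12\big(\theta-\omega\tan\tfrac\pi d\big)e^{-\mathrm i\phi_{ij}}.$$
This $d\times d$ matrix is positive semidefinite and annihilates constant vectors. The third term is a positive multiple of the projection onto their orthogonal complement. So $\hat H_0$ is positive semidefinite, and its kernel is the range of $J=d^{-1/2}(I,\dots,I)^T$.

Let $H'$ have zero diagonal blocks and all other blocks equal to $B/(d-1)$. Then $J^TH'J=B$, so $\hat H_s=\hat H_0+sH'$ is positive definite for small $s>0$.

Let $\hat M_s$ be $\mu I$ plus the block lower triangular part of $\hat H_s$, including the diagonal. Then $\hat G_s=I-\hat M_s^{-1}\hat H_s$. The symmetric part of $J^T\hat M_0J$ is $(\mu+\frac12)I$. By (3.4),
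$$\sum_{i>j}\sin\phi_{ij}=\sum_{l=1}^{d-1}(d-l)\sin\frac{2\pi l}d=\frac d2\cot\frac\pi d,$$
so the skew-symmetric part is $K/2$. Thus
$$J^T\hat M_0J=\tfrac12\big((1+2\mu)I+K\big). \tag{4.4}$$

The matrix $\hat G_0$ is the identity on the range of $J$. The subspace $\ker(J^T\hat M_0)$ is invariant under $\hat G_0$, and it is complementary to that range because (4.4) is invertible. On this subspace $\hat G_0$ has spectral radius less than $1$, by Proposition 2.1.

Let $\Pi_s$ be the spectral projection of $\hat G_s$ for its eigenvalues near $1$. It depends analytically on $s$. With $X_s=\Pi_sJ=J+O(s)$, we have $\hat G_sX_s=X_s\Xi_s$ for a matrix $\Xi_s=I+O(s)$. There is also $\varrho<1$ such that $\|\hat G_s^ny\|=O(\varrho^n)\|y\|$ on $\ker\Pi_s$, uniformly for small $s$.

Multiply the identity $\hat H_sX_s=\hat M_sX_s(I-\Xi_s)$ by $J^T$. Using $J^T\hat H_0=0$ and (4.4), we find
$$B^{1/2}\Xi_sB^{-1/2}=I-2sV_\mu^{-1}+O(s^2). \tag{4.5}$$
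This proves (4.2).

For (4.3), write $x=X_su+y$ with $y\in\ker\Pi_s$. We have $X_s^T\hat H_sX_s=sB+O(s^2)$ and $\hat H_sX_s=O(s)$, and $\hat H_s$ is uniformly positive definite on $\ker\Pi_s$. Hence, for some $c>0$,
$$\|x\|_{\hat H_s}^2\ge(1-O(s))\,s\|B^{1/2}u\|^2+c\|y\|^2,$$
$$\|\hat G_s^nx\|_{\hat H_s}\le(1+O(s))\sqrt s\,\|B^{1/2}\Xi_s^nu\|+O(\varrho^n)\|y\| .$$
For $n=\lceil t/s\rceil$, (4.5) shows that $B^{1/2}\Xi_s^nB^{-1/2}\to\exp(-2tV_\mu^{-1})$. This gives (4.3). $\square$

Every matrix of this kind occurs at a global minimizer of a tensor problem. We control the spectral norm of the tensor by norm-preserving multilinear maps; see [9] for a related use of such maps.

**Proposition 4.3.** *Let $\hat H$ be positive definite, with $d\times d$ blocks of order $k'$ and identity diagonal blocks. There is a tensor $\mathcal T\in(\mathbb R^{k'+1})^{\otimes d}$ whose unique best rank-one approximation is $\mathbf e\circ\cdots\circ\mathbf e$, where $\mathbf e=(1,0,\dots,0)^T$. At $\mathbf x^*=(\mathbf e,\dots,\mathbf e)$, the Hessian is the direct sum of $\hat H$ and the $d\times d$ all-ones matrix.*

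*Proof.* Choose $\vartheta\in(0,1)$ so that $\tilde H=I+(\hat H-I)/\vartheta$ is positive semidefinite. Take real skew-symmetric matrices $\Theta_1,\dots,\Theta_{dk'}$ with
$$\Theta_a\Theta_b+\Theta_b\Theta_a=-2\delta_{ab}I,$$
for example the left multiplications by the generators of a real Clifford algebra. Write $\Theta(v)=\sum_av_a\Theta_a$, and let $\overline{\operatorname{tr}}$ be the trace normalized by $\overline{\operatorname{tr}}\,I=1$.

For $\mathbf a_i=(\beta_i,y_i)\in\mathbb R\times\mathbb R^{k'}$, let $v_i$ be the image under $\tilde H^{1/2}$ of $y_i$ placed in block $i$. Then $\|v_i\|=\|y_i\|$, so $\beta_iI+\Theta(v_i)$ is $\|\mathbf a_i\|$ times an orthogonal matrix. Define $\mathcal T$ by the multilinear form
$$\langle\mathcal T,\mathbf a_1\circ\cdots\circ\mathbf a_d\rangle=(1-\vartheta)\prod_i\beta_i+\vartheta\,\overline{\operatorname{tr}}\big[(\beta_1I+\Theta(v_1))\cdots(\beta_dI+\Theta(v_d))\big].$$
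On unit vectors its modulus is at most $(1-\vartheta)\prod_i|\beta_i|+\vartheta$. The form equals $1$ at $\mathbf x^*$, and it has modulus $1$ only if every $\mathbf a_i=\pm\mathbf e$. This proves the first assertion.

Since $\overline{\operatorname{tr}}\,\Theta(v)=0$ and $\overline{\operatorname{tr}}\,\Theta(v)\Theta(w)=-v^Tw$, the form equals
$$\prod_i\beta_i-\sum_{i<j}y_i^T\hat H_{ij}y_j+O(\|\mathbf x-\mathbf x^*\|^3).$$
With $y=(y_1,\dots,y_d)$, it follows that
$$f(\mathbf x)=f(\mathbf x^*)+\tfrac12\Big(\prod_i\beta_i-1\Big)^2+\tfrac12y^T\hat Hy+O(\|\mathbf x-\mathbf x^*\|^3).\qquad\square$$

**Theorem 4.4.** *Let $d\ge3$ and $\tau>0$, and let $\gamma$ be given by (3.1). There is $c=c(d,\tau)>0$ with the following property. For every integer $k\ge1$ there are tensors $\mathcal T_s$ of order $d$, defined for small $s>0$, with mode sizes at most $k+1$. Each has a unique best rank-one approximation, with a representation at which $D=I$ and $m\le dk+1$. For $r=1$ and $\lambda=\tau$:*

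*(i) $\displaystyle\liminf_{s\to0}\frac{1-\rho_\lambda}{1-\rho_0}\ge ck^\gamma$;*

*(ii) for every $0<\varepsilon\le e^{-k}$, we have $N_\lambda(\varepsilon)\to\infty$ as $s\to0$, and $\displaystyle\liminf_{s\to0}\frac{N_0(\varepsilon)}{N_\lambda(\varepsilon)}\ge ck^\gamma$.*

*Proof.* Apply Proposition 4.3 to $\hat H_s$. The all-ones summand contributes a one-dimensional quotient, on which $G_\mu$ acts as multiplication by $(\mu/(1+\mu))^d$. This number is less than $1$ and independent of $s$, so it does not affect the limits below.

By (4.1) and Proposition 4.1(iii), $V_0$ has an eigenvalue of modulus at least $c_1/2$. All eigenvalues of $V_\tau=V$ equal $k^{-\gamma}$. So (4.2) gives
$$1-\rho_0\le\frac{4s}{c_1}+o(s),\qquad1-\rho_\lambda=2k^\gamma s+o(s),$$
which proves (i).

Now let $\ell\ge k$. Since $\|G_\mu^n\|_H\ge\rho_\mu^n$, we have
$$N_\lambda(\varepsilon)\to\infty,\qquad N_0(\varepsilon)\ge(1-o(1))\frac{c_1\ell}{4s}.$$
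For $t=3\ell/k^\gamma$, Proposition 4.1(iv) gives $\|\exp(-2tV^{-1})\|\le5^ke^{-3\ell}<\varepsilon$. By (4.3),
$$N_\lambda(\varepsilon)\le\Big\lceil\frac{3\ell}{k^\gamma s}\Big\rceil$$
for small $s$. Thus (i) and (ii) hold with $c=c_1/12$. $\square$

The two theorems determine the worst case.

**Corollary 4.5.** *Fix $d\ge3$ and $\tau>0$. Let $m\ge d+1$ and $0<\varepsilon\le1/e$. Consider all tensors of order $d$, all $r$, and all local minimizers with $D$ positive definite and $\operatorname{rank}H\le m$, and put $\lambda=\tau\|D\|$. Up to constant factors depending only on $d$ and $\tau$,*
$$\sup\frac{1-\rho_\lambda}{1-\rho_0}\asymp m^\gamma,\qquad\sup_{N_\lambda(\varepsilon)\ge\ell}\frac{N_0(\varepsilon)}{N_\lambda(\varepsilon)}\asymp\min\{m,\ell\}^\gamma .$$
*For bounds that hold uniformly in $\lambda$, the smallest possible exponent is $1-2/d$.*

*Proof.* The upper bounds are Theorem 3.4. For the lower bounds, apply Theorem 4.4 with $k=\lfloor(m-1)/d\rfloor$ and with $k=\min\{\lfloor(m-1)/d\rfloor,\lfloor\ell\rfloor\}$, respectively. The exponent $1-2/d$ is valid by Theorem 3.4 with $\tau=0$. No smaller exponent is valid, because $\gamma\to1-2/d$ as $\tau\to0$. $\square$

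## 5. Conclusions and future outlook

We have determined how much a static regularization parameter can accelerate ALS near a minimizer. For third-order tensors, the sharp exponent is
$$\gamma=\frac2\pi\arctan\frac1{\sqrt3\,(1+2\tau)}.$$
It is about $0.121$ at $\tau=1$ and increases to $1/3$ as $\tau\to0$.

This gives a local answer, for static parameters, to the question in [15] about decreasing $\lambda$. By (3.5), a sufficiently large parameter is always worse than $\lambda=0$. By Theorem 3.4, lowering the parameter in a slowly converging third-order problem multiplies the number of sweeps by at most $C(\log(1/\varepsilon))^{1/3}$, whatever the size, rank or conditioning of the problem. By Theorem 4.4, however, lowering it to zero can cost an unbounded factor, even at a unique global minimizer.

Our results concern the linearization at a minimizer. They do not describe the approach to that minimizer, or swamps caused by diverging components. The tensors in Section 4 have a nonzero residual, and we do not know whether the same exponent is attained at exact decompositions. It would also be interesting to find the largest gain available to a parameter that changes from sweep to sweep.

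## Appendix A. Proof of Proposition 4.1

We take $V$ to be a principal submatrix of a discrete fractional integration matrix. Write
$$(1-z)^{-\gamma}=\sum_{j\ge0}g_jz^j,\qquad\text{so that }g_0=1\text{ and }g_j\sim\frac{j^{\gamma-1}}{\Gamma(\gamma)}.$$
Let $F$ be the $k\times k$ lower triangular matrix with $F_{ij}=k^{-\gamma}g_{i-j}$ for $i\ge j$. In this appendix, $C$ denotes constants depending only on $\gamma$ and $\eta$.

**Properties (i), (ii) and (iv).** These hold for every principal submatrix $V$ of $F$, and (i) is clear. Since $\gamma<1$, the function $(1-z)^{-\gamma}$ belongs to the Hardy space $H^1$. Hence
$$u^*Fu=\frac{k^{-\gamma}}{2\pi}\int_0^{2\pi}(1-e^{\mathrm i\phi})^{-\gamma}\Big|\sum_ju_je^{\mathrm ij\phi}\Big|^2d\phi .$$
For $0<\phi<2\pi$, the argument of $(1-e^{\mathrm i\phi})^{-\gamma}$ has modulus less than $\gamma\pi/2=\alpha$. This gives (ii).

The matrix $V^{-1}$ is lower triangular, its diagonal entries equal $a=k^\gamma$, and its symmetric part is positive definite. The $2\times2$ principal minors of this symmetric part show that the entries of $V^{-1}$ below the diagonal have modulus at most $2a$. So the entries of $\exp(-t(V^{-1}-aI))$ are dominated in modulus by those of the lower triangular Toeplitz matrix generated by
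$$\psi(z)=\exp\frac{2atz}{1-z}=\sum_j\psi_jz^j .$$
That matrix has norm at most $\sum_{j<k}\psi_j\le5^k\psi(1/5)=5^ke^{at/2}$. This gives (iv).

**Property (iii).** Let $P=F-\eta F^T$, and write $P_E$ for its principal submatrix on an index set $E$. We must find $E$ such that the spectral radius $\rho(P_E)$ is bounded below independently of $k$. Fix an integer $q>1/\gamma$, and put $q'=q/(q-1)$ and $p=q+1$.

*Step 1: traces bound the spectral radius from below.* The matrix $P$ is a principal submatrix of a circulant of order $2k$ whose first column $h$ satisfies
$$\|h\|_{q'}\le Ck^{-\gamma}\Big(\sum_{j=1}^kj^{(\gamma-1)q'}\Big)^{1/q'}\le Ck^{-1/q}.$$
Here we used $(1-\gamma)q'<1$. By the Hausdorff–Young inequality, the Schatten $q$-norm of this circulant is at most $(2k)^{1/q}\|h\|_{q'}\le C$. The same bound holds for every $P_E$. By Weyl's inequality, the eigenvalues $\nu$ of $P_E$ satisfy $\sum|\nu|^q\le C$. Therefore
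$$|\operatorname{tr}(P_E)^p|\le C\rho(P_E). \tag{A.1}$$

*Step 2: a nonvanishing cyclic sum.* Define $\varphi(t)=t^{\gamma-1}$ for $t>0$ and $\varphi(t)=-\eta|t|^{\gamma-1}$ for $t<0$. For $n\ge2$ and distinct points $t_1,\dots,t_n\in(0,1)$, put
$$\Phi_n(t_1,\dots,t_n)=\sum_\sigma\prod_{i=1}^n\varphi(t_i-t_{\sigma(i)}),$$
where $\sigma$ runs over the permutations of $\{1,\dots,n\}$ that consist of a single cycle. Then $\Phi_2=-\eta|t_1-t_2|^{2\gamma-2}\ne0$.

Set $t_{n+1}=t_n+\epsilon$ and let $\epsilon\downarrow0$. A cycle on $n+1\ge3$ points contains at most one of the edges $n+1\to n$ and $n\to n+1$. These edges contribute the factors $\epsilon^{\gamma-1}$ and $-\eta\epsilon^{\gamma-1}$, respectively, while all other factors remain bounded. Contracting either edge gives a bijection between the cycles containing it and the cycles on $n$ points. Hence
$$\lim_{\epsilon\downarrow0}\epsilon^{1-\gamma}\,\Phi_{n+1}(t_1,\dots,t_n,t_n+\epsilon)=(1-\eta)\,\Phi_n(t_1,\dots,t_n).$$
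Since $0<\eta<1$, induction shows that $\Phi_p$ does not vanish identically. We can therefore choose disjoint closed intervals $\Delta_1,\dots,\Delta_p\subset(0,1)$, of positive length, such that $\Phi_p$ has no zero on their product.

*Step 3: choice of the submatrix.* Put $E_j=\{i:i/k\in\Delta_j\}$. For $\mathcal S\subset\{1,\dots,p\}$, let $E(\mathcal S)=\bigcup_{j\in\mathcal S}E_j$. By inclusion and exclusion,
$$\sum_{\mathcal S}(-1)^{p-|\mathcal S|}\operatorname{tr}\big(P_{E(\mathcal S)}\big)^p \tag{A.2}$$
is the sum of the products $P_{i_1i_2}P_{i_2i_3}\cdots P_{i_pi_1}$ over the tuples that have exactly one index in each $E_j$. Uniformly for $i$ and $i'$ in different sets $E_j$,
$$kP_{ii'}=\frac{\varphi((i-i')/k)}{\Gamma(\gamma)}+o(1)\qquad(k\to\infty).$$
So (A.2) converges, as a Riemann sum, to
$$\frac p{\Gamma(\gamma)^p}\int_{\Delta_1\times\cdots\times\Delta_p}\Phi_p\ne0 .$$

Thus there is $k_0$ such that, for each $k\ge k_0$, one of the $2^p$ traces in (A.2) has modulus at least a positive constant independent of $k$. By (A.1), the corresponding submatrix $V=F_{E(\mathcal S)}$ satisfies (iii). For $k<k_0$, take the $1\times1$ matrix $V=(k^{-\gamma})$, for which $V-\eta V^T\ge(1-\eta)k_0^{-\gamma}$. $\square$
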